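# Lifting exact-oracle algorithms for parametric optimization to approximation oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for linear parametric optimization see their instance only through an oracle that solves the problem for a fixed parameter vector. Several have been adapted, one at a time, to oracles that are only $\beta$-approximate. We ask whether *every* algorithm can be adapted, in the sense that its output remains correct for some instance whose optimal value function is within a factor $\alpha$ of the true one. We assume nonnegative objective values and allow any number $K$ of nonnegative parameters.

For deterministic algorithms and rational data, this is possible with $\alpha=\beta$, at an overhead polynomial in the encoding lengths of the data and the queries. For randomized algorithms, it is not. For maximization and $1<\beta\le2$, we show that the best factor achievable with polynomially many oracle calls is of order $1+\sqrt{(\beta-1)K}$, up to a factor $O(\log K)$. For minimization and fixed $\beta\in(1,2]$, it is at least $2^{\Omega(K/\log K)}$. The lower bounds concern tasks constructed for this purpose. They are unconditional and hold even if the adapted algorithm is designed from scratch.

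**Keywords** Parametric optimization · Approximation algorithm · Approximation oracle · Black-box reduction · Oracle complexity

## 1 Introduction

A linear parametric optimization problem assigns to each feasible solution $x$ a value $\lambda\cdot y(x)$ that is linear in a parameter vector $\lambda\in\mathbb R^K_{\ge0}$. The classical objective $a(x)+\lambda b(x)$ arises for $K=2$ by fixing the first parameter to one. The *optimal value function* is concave for minimization and convex for maximization. It can have super-polynomially many linear pieces already for shortest paths with $K=2$ (Carstensen 1983).

General methods access an instance through an oracle for the non-parametric problem. Examples are the method of Eisner and Severance (1976), the chord algorithm (Daskalakis et al. 2016), and Benson-type algorithms; see the survey of Nemesch et al. (2025). If the non-parametric problem is NP-hard, typically only a $\beta$-approximate oracle is available. Its answers need not be consistent with any instance: the solution returned for $\lambda'$ may be better for $\lambda$ than the solution returned for $\lambda$.

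Bazgan et al. (2022) showed that the Eisner–Severance method can nevertheless be lifted to such oracles, with guarantee $(1+\varepsilon)\beta$. Helfrich et al. (2022) obtained this guarantee for any fixed number of parameters, and Nemesch et al. (2026) obtained it for a Benson-type algorithm. In other areas, approximate oracles have been combined with the ellipsoid method (Carr and Vempala 2002; Jansen 2003) and with online learning (Kakade et al. 2009). Each of these results has its own analysis, and each loses essentially the factor $\beta$. This raises the question of whether a general principle lies behind them.

The closest general result known to us is due to Kerger et al. (2024). They correct inexact first-order and separation oracles online so that the answers are consistent with a nearby convex problem. Their errors are additive, and the error in the function values grows with the number of calls. Related questions arise in mechanism design. Dughmi and Roughgarden (2014) use perturbations to turn an FPTAS for a packing problem into a truthful mechanism. Chawla et al. (2012) and Gergatsouli et al. (2019) prove polynomial losses for black-box transformations into truthful mechanisms. These two lower bounds use that separate runs of a mechanism must be mutually consistent. They do not apply to a single computation that remembers all of its oracle calls.

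**Our contribution** In Sect. 3, we show that every deterministic algorithm can be lifted with a loss of exactly $\beta$, for minimization and for maximization. We assume rational data and queries. The overhead is polynomial in their encoding lengths and in $K$, and the loss does not grow with the number of calls.

This does not cover randomized algorithms, because the simulated instance would depend on their random choices. In Sect. 4, we give a different method for maximization and $1<\beta\le 2$. It lifts every randomized algorithm with polynomially many calls and a loss of $O(1+\sqrt{(\beta-1)K})$.

In Sect. 5, we show that this is optimal up to a factor $O(\log K)$. We construct a task that a randomized algorithm solves with $O(K^3)$ exact calls, while every algorithm with $Q$ approximate calls loses a factor

$$\Omega\left(\sqrt{\frac{(\beta-1)K}{\log K\,\log (QK)}}\right).$$

For minimization, fixed $\beta\in(1,2]$, and polynomial $Q$, the loss is $2^{\Omega(K/\log K)}$. We do not prove a matching upper bound in that case. Applications are given in Sect. 6.

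## 2 Preliminaries

We identify solutions with their objective vectors. An *instance* is a nonempty compact set $Y\subseteq\mathbb R^K_{\ge0}$, with optimal value function

$$f(\lambda):=\min/\max\,\{\lambda\cdot y: y\in Y\},\qquad\lambda\in\mathbb R^K_{\ge0}.$$

This function is positively homogeneous and *monotone*, i.e., nondecreasing in each coordinate.

A *$\beta$-oracle* is a measurable map $\mathrm{ALG}_\beta:\mathbb R^K_{\ge0}\to Y$ such that $\varphi(\lambda):=\lambda\cdot\mathrm{ALG}_\beta(\lambda)$ is at most $\beta f(\lambda)$ for minimization, or at least $f(\lambda)/\beta$ for maximization. A $1$-oracle is *exact*. We write $\delta:=\beta-1$ and assume without loss of generality that queries are nonzero. The indicator vector of $V\subseteq[K]$ is $\mathbf 1_V$, and $h(V):=\sum_{i\in V}h_i$ for $h\in\mathbb R^K$.

**Definition 1** An instance $Y'$ with optimal value function $f'$ is an *$\alpha$-proxy* of $Y$ if $f\le f'\le\alpha f$ for minimization, or $f/\alpha\le f'\le f$ for maximization.

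By the separation theorem, every vector of a proxy is *backed* by $Y$: some convex combination of vectors in $Y$ is at least as good in every coordinate.

**Definition 2** A *task* specifies a set of valid outputs for each instance. In its *$\alpha$-relaxation*, an output is valid for $Y$ if it is valid for some $\alpha$-proxy of $Y$. An algorithm *solves* a task with $\beta$-oracles if it returns a valid output for every instance and every $\beta$-oracle. Unless stated otherwise, a randomized algorithm must do so with probability at least $2/3$.

To *lift* an algorithm with loss $\alpha$ means to solve, with $\beta$-oracles, the $\alpha$-relaxation of the task that it solves with exact oracles.

We use two standard probabilistic tools. First, let $h\in[0,1]^K$, and let $D$ be a uniformly random subset of given size of a given ground set in $[K]$. The Chernoff bounds, which remain valid without replacement (Hoeffding 1963), give

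$$\Pr[h(D)\ge t]\le2^{-t}\ \text{ for }t\ge6\,\mathbb E h(D),\qquad \Pr[h(D)\le\tfrac12\mathbb E h(D)]\le e^{-\mathbb E h(D)/8}.\tag{1}$$

Second, let $Z$ be a bounded function of independent variables, and let $Z_i$ be a bounded function of all but the $i$-th of them. The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) states that

$$\operatorname{Var}Z\le\mathbb E\sum_i(Z-Z_i)^2.\tag{2}$$

## 3 Lifting deterministic algorithms

In this section, $\beta\ge1$ is rational, and $Y\subseteq[\mathrm{LB},\mathrm{UB}]^K$ for given rationals $0\le\mathrm{LB}\le\mathrm{UB}$. All vectors in $Y$ are rational, with encoding length at most a given number $\kappa$. An oracle call counts as one step. We describe the method for minimization.

The method sits between the given algorithm and $\mathrm{ALG}_\beta$. It maintains a pool $P\subseteq Y$ of known solutions and a polytope $O$ that records its earlier commitments. Answering a query $\lambda$ with a vector of value $c$ commits it to the claim that no solution has a smaller value. Hence, it adds the inequality $\lambda\cdot z\ge c$ to $O$. A new query is answered by solving

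$$\min\{\lambda\cdot z:\ z\in O,\ z\ge y\text{ for some }y\in\operatorname{conv}P\}.\tag{3}$$

The key point is that all commitments remain valid for the scaled instance $\beta Y$, so errors do not accumulate.

**Algorithm 1: Simulation of an exact oracle**

1. Set $P\leftarrow\{\mathrm{ALG}_\beta(\mathbf 1)\}$ and $O\leftarrow[\mathrm{LB},\beta\,\mathrm{UB}]^K$.
2. For each query $\lambda^t$, repeat the earlier answer if $\lambda^t$ has been asked before. Otherwise:
   - Enlarge $P$ by Lemma 1.
   - Compute an optimal solution $z^t$ of (3) for $\lambda=\lambda^t$, with value $c_t$.
   - Set $O\leftarrow O\cap\{z:\lambda^t\cdot z\ge c_t\}$ and answer $z^t$.

The following lemma uses approximate separation in the manner of Carr and Vempala (2002) and Jansen (2003).

**Lemma 1** *Let $O=\{z:Az\ge a\}$ be a rational polytope containing $\beta Y$, let $\lambda\ge0$ be rational, and let (3) be feasible. In polynomial time, $P$ can be enlarged so that the value of (3) is at most $\beta f(\lambda)$.*

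*Proof* The dual of (3) is

$$\max\{\tau+a\cdot\nu:\ A^\top\nu+v=\lambda,\ \ v,\nu\ge0,\ \ \tau\le v\cdot y\text{ for all }y\in P\}.\tag{4}$$

We use the following theorem of Grötschel et al. (1988, Sect. 6.4). Given a separation oracle for a rational polyhedron and a bound on the encoding length of its defining inequalities, one can find a point in it or establish emptiness in polynomial time. We may assume that a point is submitted to the separation oracle before it is returned.

For a rational number $c$, run this algorithm with the following routine. Given $(\tau,v,\nu)$, first check the constraints of (4) and the inequality $\tau+a\cdot\nu\ge c$, and return a violated one if there is any. Otherwise, compute $y=\mathrm{ALG}_\beta(v)$. If $\tau>v\cdot y$, add $y$ to $P$ and return the new violated constraint. If not, *accept* and stop the run.

Suppose that a point is accepted, and let $y^*\in Y$ be optimal for $\lambda$. Then $\tau\le\beta f(v)\le\beta\,v\cdot y^*$ and $A(\beta y^*)\ge a$. Therefore,

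$$c\le\tau+a\cdot\nu\le\beta\,(v+A^\top\nu)\cdot y^*=\beta f(\lambda).$$

If no point is accepted, all replies are those of a correct separation oracle for the polyhedron defined by the final pool. This polyhedron is then empty, so the value of (3) is smaller than $c$.

Now perform a binary search, starting with $c_-=0$ and with $c_+$ equal to the current value of (3). Throughout, $c_-\le\beta f(\lambda)$ and the value of (3) is at most $c_+$. Both this value and $\beta f(\lambda)$ are rationals whose encoding lengths have a polynomial bound independent of $|P|$. After polynomially many steps, $c_+-c_-$ is smaller than any positive difference of two such numbers. The claim follows. □

**Theorem 1** *For any adaptively chosen rational queries $\lambda^1,\dots,\lambda^t$, the answers $z^1,\dots,z^t$ of Algorithm 1 have the following properties:*

1. *The set $Y':=\beta Y\cup\{z^1,\dots,z^t\}\subseteq[\mathrm{LB},\beta\,\mathrm{UB}]^K$ is a $\beta$-proxy of $Y$.*
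2. *Each $z^s$ is optimal for $\lambda^s$ in $Y'$.*
3. *Each $z^s$ is backed by an explicitly computed convex combination of at most $K+1$ solutions in $Y$.*

*The running time is polynomial in $K$, $\kappa$, and the encoding lengths of $\beta$, $\mathrm{LB}$, $\mathrm{UB}$, and the queries. The same holds for maximization, with $Y/\beta$ in place of $\beta Y$ and the box $[\mathrm{LB}/\beta,\mathrm{UB}]^K$.*

*Proof* We show by induction that $O$ contains $\beta Y$ and all answers given so far. Initially, $O$ contains $\beta Y$ and $P$, so (3) is feasible. At each later query, all earlier answers are feasible for (3), because $P$ only grows.

Consider the inequality $\lambda^t\cdot z\ge c_t$ that is added to $O$. It holds for $z^1,\dots,z^t$, since these are feasible for (3) and $c_t$ is the minimum. It holds on $\beta Y$, since $c_t\le\beta f(\lambda^t)$ by Lemma 1. This completes the induction.

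Thus, $Y'$ satisfies all recorded inequalities, which proves Property 2. Every vector of $Y'$ is backed by $Y$, so $f'\ge f$. The inclusion $\beta Y\subseteq Y'$ gives $f'\le\beta f$. Property 3 follows from (3) and Carathéodory's theorem.

It remains to bound the encoding lengths of the numbers $c_t$. The feasible region of (4) does not depend on $a$. Hence, its vertices have polynomial encoding length, independently of $c_1,\dots,c_{t-1}$. Since $c_t=\tau+a\cdot\nu$ at such a vertex, each query multiplies a common denominator of the entries of $a$ by an integer of polynomial length. Moreover, $0\le c_t\le\beta\,\mathrm{UB}\,\|\lambda^t\|_1$. The encoding lengths therefore grow only additively.

For maximization, reverse the inequalities in (3) and in the commitments, and exchange minima and maxima. With $O=\{z:Az\le a\}$, an accepted dual point then has value at least $(v+A^\top\nu)\cdot y^*/\beta=f(\lambda)/\beta$. The binary search starts between the current value of (3) and $\mathrm{UB}\,\|\lambda\|_1$. The rest is symmetric. □

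**Corollary 1** *Suppose that a deterministic algorithm solves a task with exact oracles on all finite instances in the box of Theorem 1, using rational queries of total encoding length at most $T$. On the instances of this section, it can be lifted with loss $\beta$ and overhead polynomial in $T$, $K$, $\kappa$, and the encoding lengths of $\beta$, $\mathrm{LB}$, and $\mathrm{UB}$.*

*Proof* Answer its queries by Algorithm 1. Every initial part of the run is an initial part of a run with an exact oracle for a $\beta$-proxy. Hence, the bound $T$ is respected, and the output is valid for such a proxy. □

## 4 Lifting randomized algorithms

The proxy in Theorem 1 depends on the queries. A randomized algorithm, however, is only guaranteed to succeed on instances that are independent of its random choices. We now construct such a proxy for maximization problems with $1<\beta\le2$. In this section, algorithms may use real arithmetic and uniform random numbers.

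The method has three steps. First, we rescale the parameters. Second, we average the oracle over random perturbations and add a correction that makes the average convex. Before averaging, we delete most coordinates and truncate small ones, which keeps the correction small. Third, we turn estimates of the resulting convex function into an exact oracle.

Coordinates with $\varphi(e_i)=0$ vanish on $Y$ and are removed. The rescaling is an approximate version of the factorization of Lozanovskii (1969); Goemans et al. (2009) use a similar iteration.

**Lemma 2** *Using $O(K\log(2K))$ calls, the coordinates can be rescaled so that $\|y\|_1\le4K$ for all $y\in Y$ and $f(u)\ge\|u\|_1$ for all $u\ge0$.*

*Proof* Start with $p=\frac1K\sum_i\mathrm{ALG}_\beta(e_i)$, so that $p_i\ge f(e_i)/(2K)$. Compute $y=\mathrm{ALG}_\beta((1/p_i)_i)$. If $\sum_iy_i/p_i>2K$, replace $p$ by $(2Kp+y)/(2K+1)$ and repeat. Each step multiplies $\prod_ip_i$ by at least

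$$\frac{1+\sum_iy_i/(2Kp_i)}{(1+1/(2K))^K}\ge\frac2{\sqrt e}.$$

Since $p_i\le f(e_i)$ throughout, there are $O(K\log(2K))$ steps. At the end, $p\in\operatorname{conv}Y$ and $\sum_iy_i/p_i\le2K\beta\le4K$ for all $y\in Y$. Divide coordinate $i$ by $p_i$. □

We assume this scaling from now on. Fix $\varepsilon\in(0,\frac12]$ and set

$$\rho:=\min\Bigl\{1,\frac{\varepsilon^2}{\sqrt{8C_0\delta K}}\Bigr\},\qquad\Lambda:=\frac{\rho K}{\varepsilon},$$

where $C_0$ is an absolute constant determined in the proof of Lemma 3.

Let $\pi(s):=630s^4(1-s)^4$ on $[0,1]$ and $\pi(s):=0$ elsewhere. This is a probability density of class $C^3$. Choose independent variables $\zeta_i$ with density $\pi$ and $R_i\in\{0,1\}$ with mean $\rho$, and let $\xi_i:=1-\varepsilon\zeta_i$. For $u\ge0$, define the random vector $v=v(u)$ by

$$v_i:=R_i\max\{\xi_iu_i-1,\,0\}.$$

Let $\psi(t):=t-1-\ln t$ for $t\ge1$ and $\psi(t):=0$ for $t<1$. Finally, define

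$$F(u):=\mathbb Ef(v),\qquad H(u):=\mathbb E\varphi(v)+\varepsilon\sum_i\psi(u_i),$$

$$X:=\{u\ge0:u_i\varphi(e_i)\le\Lambda\text{ for all }i\},\qquad\Omega:=\{u\in X:F(u)\le4\Lambda\}.$$

The function $F$ is monotone and convex. Hence, $\Omega$ is convex and downward closed in the orthant.

**Lemma 3** *The function $H$ is convex and monotone on $\Omega$.*

*Proof* Write $H=F+\mathcal E+\varepsilon\sum_i\psi(u_i)$, where $\mathcal E(u):=\mathbb E[\varphi(v)-f(v)]$. Note that $|\varphi-f|\le\delta f$.

If $u_i\le1$, then $v_i=0$. If $u_i>0$, then $v_i$ depends on $u_i$ only through $\xi_iu_i$, whose density is of class $C^2$ in $u_i$. Thus, $\mathcal E$ is of class $C^2$, and it can be differentiated by differentiating these densities.

Let $\varpi$ be the density of $\xi_i$. The first and second derivatives of the density of $\xi_iu_i$ with respect to $u_i$, divided by that density, are $s_i/u_i$ and $r_i/u_i^2$, where

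$$s_i=-1-\frac{\xi_i\varpi'(\xi_i)}{\varpi(\xi_i)},\qquad r_i=2+\frac{4\xi_i\varpi'(\xi_i)+\xi_i^2\varpi''(\xi_i)}{\varpi(\xi_i)}.$$

We have $\mathbb Es_i=0$. Since $\int(\pi')^2/\pi$ and $\int(\pi'')^2/\pi$ are finite, we also have $\mathbb Es_i^2=O(\varepsilon^{-2})$ and $\mathbb Er_i^2=O(\varepsilon^{-4})$.

Consider a segment in $\Omega$ with direction $z$, and a point $u$ on it at which no coordinate with $z_i\ne0$ equals one. This excludes only finitely many points. Put $h_i:=z_i/u_i$ if $u_i>1$ and $h_i:=0$ otherwise. Then

$$\partial_z^2\mathcal E(u)=\mathbb E\bigl[(\varphi(v)-f(v))\,W\bigr],\qquad W:=\sum_{i\ne j}R_iR_jh_ih_js_is_j+\sum_iR_ih_i^2r_i.$$

The products $s_is_j$ with $i<j$ are pairwise orthogonal. Therefore, for an absolute constant $C_0$,

$$\mathbb E[W^2\mid R]^{1/2}\le C_0\,\varepsilon^{-2}\sum_iR_ih_i^2.$$

Next, fix $R$, and let $Z:=f(v)$ and $F_R:=\mathbb E[Z\mid R]$. Let $Z_i$ be the value of $f$ after $v_i$ is set to zero. If $y$ is optimal for $v$, then

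$$0\le Z-Z_i\le v_iy_i\le u_if(e_i)\le2\Lambda.$$

Hence, $\sum_i(Z-Z_i)^2\le2\Lambda Z$, and (2) gives $\mathbb E[Z^2\mid R]^{1/2}\le F_R+2\Lambda$. Moreover, $Z\le Z_i+2\Lambda$, and $Z_i$ is independent of $R_i$. Thus,

$$\mathbb E[R_i(F_R+2\Lambda)]\le\rho\,(F(u)+4\Lambda)\le8\rho\Lambda.$$

The Cauchy–Schwarz inequality, applied conditionally on $R$, now yields

$$|\partial_z^2\mathcal E(u)|\le\frac{8C_0\delta\rho\Lambda}{\varepsilon^2}\sum_ih_i^2=\frac{8C_0\delta\rho^2K}{\varepsilon^3}\sum_ih_i^2\le\varepsilon\sum_ih_i^2.$$

The right-hand side is the second derivative of $\varepsilon\sum_i\psi(u_i)$ in direction $z$. Since $\psi$ is of class $C^1$, the function $H-F$ is convex on the segment. Hence, so is $H$.

Finally, as a function of a single coordinate, $H$ is convex and is constant for $u_i\le1$. It is therefore nondecreasing. □

**Proposition 1** *The oracle determines a monotone, convex, positively homogeneous function $g$ with*

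$$f/\alpha_0\le g\le f,\qquad\alpha_0:=\frac{(1+\varepsilon)(\beta+4\varepsilon)}{(1-\varepsilon)\rho}.$$

*Each value of $g$ can be estimated within a factor $1\pm\eta$, with failure probability at most $\eta$, in time polynomial in $K$, $1/\varepsilon$, and $1/\eta$.*

*Proof* Let $L:=\{u\in X:H(u)\le\Lambda\}$. Since $H\ge F/2$, we have $H>2\Lambda$ on $X\setminus\Omega$. In particular, $L\subseteq\Omega$, so $L$ is convex and downward closed by Lemma 3. Define

$$g(u):=\frac{\Lambda}{1+\varepsilon}\,\inf\{t>0:u/t\in L\}.$$

We have $v\le u$ and $\sum_i\psi(u_i)\le\|u\|_1\le f(u)$, so $H\le(1+\varepsilon)f$. Thus, $f(u)\le\Lambda/(1+\varepsilon)$ implies $u\in L$, which gives $g\le f$.

Conversely, let $u\in L$ and let $y$ be optimal for $u$. Then

$$\beta\Lambda\ge F(u)\ge\mathbb E[v\cdot y]\ge\rho\bigl((1-\varepsilon)f(u)-4K\bigr).$$

Hence, $f(u)\le\Lambda(\beta+4\varepsilon)/((1-\varepsilon)\rho)$, which gives $g\ge f/\alpha_0$.

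To estimate $g(u)$, it suffices to estimate $t^*:=\sup\{t:tu\in L\}$. This number lies between $\Lambda/(3\varphi(u))$ and $\alpha_0\Lambda/\varphi(u)$. Since $H(0)=0$, convexity gives the following for $0<\eta<1$:

- If $t\le(1-\eta)t^*$, then $tu\in X$ and $H(tu)\le(1-\eta)\Lambda$.
- If $t\ge(1+\eta)t^*$, then $tu\notin X$ or $H(tu)\ge(1+\eta)\Lambda$.

In the relevant range of $t$, all samples $\varphi(v(tu))$ are $O(\alpha_0\Lambda)$. Polynomially many samples therefore distinguish the two cases. Testing a geometric grid with ratio $1+\eta$ determines $t^*$ within a factor $1\pm O(\eta)$. Rescaling $\eta$ finishes the proof. □

The algorithm to be lifted may rely on arbitrarily precise answers, so estimates do not suffice. We obtain an exact oracle by gluing local quadratic models. The shifted grids used for this are a standard device (see, e.g., Chan 1998).

**Lemma 4** *For every $T$, there is a random instance $Y'$ with $g\le f'\le(1+\varepsilon)g$, together with an exact oracle for it, that can be simulated as follows. In time polynomial in $K$, $T$, and $1/\varepsilon$, the answers to any $T$ adaptively chosen queries are reproduced with probability at least $1-\varepsilon$.*

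*Proof* Let $M:=\max\{\alpha_0,4K\}$, so that $\|u\|_1/M\le g(u)\le M\|u\|_1$. Let $\Delta$ be the standard simplex and $\eta:=\varepsilon/(9KM^2)$. For $x>-\eta\mathbf 1$, define

$$q(x):=\mathbb E\,g\bigl(x+\eta(\mathbf 1+\zeta)\bigr)+\eta\|x\|_2^2+5\eta.$$

The Hessian of $q$ is at least $2\eta I$. Since $\pi$ is of class $C^3$, the derivatives of $q$ of order at most three are polynomially bounded near $\Delta$.

Take a small side length $s\le\eta/2$, and consider the $K+1$ cubical grids of side $s$ shifted by $js\mathbf 1/(K+1)$ for $j=0,\dots,K$. Each coordinate of a point is closer than $s/(2K+2)$ to a grid hyperplane for at most one $j$. Hence, every point lies at distance at least $s/(2K+2)$ from the boundary of one of its cells.

For each cell $C$, let $b_C$ be a product of one-dimensional piecewise polynomial $C^2$ cutoffs with values in $[0,1]$. Choose it to vanish outside $C$ and to equal one at the points of $C$ that have this distance from the boundary. Then $\sum_Cb_C\ge1$, and the functions $\chi_C:=b_C/\sum_{C'}b_{C'}$ form a partition of unity. At most $K+1$ of them are nonzero at any point, and their derivatives of order $r\le2$ are at most $\mathrm{poly}(K)\,s^{-r}$.

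For each cell $C$ meeting $\Delta$, estimate the coefficients of the second-order Taylor polynomial of $q$ at the center of $C$ within $s^3$. Use independent randomness for different cells. By Proposition 1, sampling, and difference quotients, this takes time polynomial in $K$, $T$, $1/\varepsilon$, and $1/s$, with failure probability at most $\varepsilon/(T(K+1))$. Let $q_C$ be the estimated polynomial if the estimate succeeds, and the true Taylor polynomial otherwise. Set $\tilde q:=\sum_C\chi_Cq_C$.

On $C$, the derivatives of $q_C-q$ of order $r\le2$ are at most $\mathrm{poly}(K,1/\varepsilon)\,s^{3-r}$. By the product rule, the derivatives of order at most two of

$$\tilde q-q=\sum_C\chi_C\,(q_C-q)$$

are at most $\mathrm{poly}(K,1/\varepsilon)\,s$ on $\Delta$. Choose an inverse polynomial $s$ such that the value, the Euclidean norm of the gradient, and the operator norm of the Hessian of $\tilde q-q$ are at most $\eta$. Then $\tilde q$ is convex on $\Delta$, and there

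$$g\le\tilde q\le g+2\eta KM+7\eta\le(1+\varepsilon)g.$$

For $x\in\Delta$, let $y(x)_i$ be the value at $e_i$ of the tangent plane of $\tilde q$ at $x$. We claim that $y(x)\ge0$. The first term of $q$ contributes an average of values $\nabla g(x+n)\cdot(e_i+n)$ with $n=\eta(\mathbf 1+\zeta)$. These are nonnegative because $g$ is monotone. The second term contributes at least $-\eta$, and $\tilde q-q$ contributes at least $-3\eta$. The constant $5\eta$ proves the claim.

Let $Y':=\{y(x):x\in\Delta\}$. By convexity, $\lambda\mapsto y(\lambda/\|\lambda\|_1)$ is an exact oracle for $Y'$, and $f'=\tilde q$ on $\Delta$. To simulate this oracle, estimate the polynomial of a cell when it is first needed and store it. At most $T(K+1)$ cells are needed, and the simulation is correct if all of these estimates succeed. □

**Theorem 2** *Consider maximization problems, $1<\beta\le2$, and $0<\varepsilon\le\frac12$. Suppose that a randomized algorithm solves a task with $T$ exact calls and success probability $p$. Then it can be lifted with success probability $p-\varepsilon$, overhead polynomial in $K$, $T$, and $1/\varepsilon$, and loss*

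$$\alpha=(1+O(\varepsilon))\,\beta\,\max\Bigl\{1,\frac{\sqrt{8C_0(\beta-1)K}}{\varepsilon^2}\Bigr\}.$$

*For fixed $\varepsilon$, this is $O(1+\sqrt{(\beta-1)K})$.*

*Proof* Divide the instance of Lemma 4 by $1+\varepsilon$ and undo the scaling of Lemma 2. The result is a $((1+\varepsilon)\alpha_0)$-proxy of $Y$. The proxy and its oracle are independent of the random choices of the algorithm, so the algorithm succeeds on them with probability at least $p$. Run it with the simulated oracle. □

## 5 Lower bounds

We now show that randomized algorithms can learn more from exact oracles than from approximate ones. The construction hides many pairs of sets $S\subset S'$. Every optimal value function is at least as large at $\mathbf 1_{S'}$ as at $\mathbf 1_S$. An approximate oracle can violate these inequalities slightly, and an algorithm that never sees both sets of a pair cannot notice. We arrange the pairs in levels so that *every* monotone function close to the true one reveals a hidden bit to random sampling.

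The use of overlapping hidden sets with a hidden scale goes back to Chawla et al. (2012).

### 5.1 A hidden set system

Fix integers $Q\ge1$ and $J\ge2$. Let $k:=\lceil192J\ln(QK)\rceil$ and assume that $K\ge112^2k$. Define

$$d:=\Bigl\lfloor\frac{\sqrt{kK/192}}J\Bigr\rfloor,\qquad m:=dJ,\qquad\mu:=\frac{96m}K,$$

$$N:=100(QK)^2,\qquad n:=2JN(K+1),\qquad p:=e^{-k/(16J)}.$$

These choices give

$$m\ge\frac{\sqrt{kK}}{28}\ge4k,\quad2\mu m\le k,\quad\mu\le\frac18,\quad n\le600Q^2K^4,\quad p\le(QK)^{-12}.\tag{5}$$

A *profile* is a vector $h\in[0,1]^K$. It *activates* a set $V$ if

$$h(V)>\theta(h):=\max\{k,\mu\|h\|_1\}.$$

For a uniformly random set $V$ of a given size at most $2m$, we have $\mathbb Eh(V)\le\theta(h)/48$. Hence, by (1),

$$\Pr[h(V)\ge\theta(h)/2]\le2^{-k/2}\le p.\tag{6}$$

In particular, $V$ meets any fixed set of size at most $2m$ in more than $k$ elements with probability at most $p$.

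An *address* is a triple $a=(j,\sigma,r)\in[J-1]\times\{-1,1\}\times[N]$.

**Lemma 5** *There are sets $U_{a,i}\subseteq[K]$ of size $m$, one for each address $a$ and each $i\in[K]$, such that any two share at most $k$ elements and every profile activates at most $K$ of them.*

*Proof* Choose the sets independently and uniformly. There are at most $n$ of them, so the first property fails with probability at most $n^2p$.

Round a profile $h$ up to a profile $\tilde h$ whose entries are multiples of $1/K$. Then $\theta(\tilde h)\le\theta(h)+\mu\le2\theta(h)$. Every set activated by $h$ therefore satisfies $\tilde h(V)\ge\theta(\tilde h)/2$. By (6) and a union bound, the second property fails with probability at most $(K+1)^K(np)^K$. By (5), the two probabilities sum to less than one. □

We fix such *table sets*. They are known to all algorithms. The hidden system is generated as follows.

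1. For each $j\in\{0,\dots,J-1\}$, independently draw $N$ uniformly random *pairs* $S\subset S'$ with $|S|=m+jd$ and $|S'|=m+(j+1)d$. We call $S$ the *lower member* and $S'$ the *upper member*.
2. Draw a uniformly random bit $b\in\{-1,1\}$.
3. For each $j\in[J-1]$, place the $N$ upper members of size $m+jd$ at the addresses $(j,b,\cdot)$, and the $N$ lower members of this size at the addresses $(j,-b,\cdot)$, in independent random orders. Let $S_a$ be the set at address $a$.
4. Call $U_{a,i}$ *present* if $i\in S_a$, and *absent* otherwise.

The system is *separated* if any two of its sets (members or table sets) that do not form a pair share at most $k$ elements. This holds with probability at least $1-n^2p\ge0.99$.

For a profile $h$, a pair *shows* $S'$ if $h(S'\setminus S)\ge h(S')/(4J)$, and it shows $S$ otherwise. The *report* for $h$ is the unordered list of those present table sets and shown members that $h$ activates.

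**Lemma 6** *No algorithm that requests at most $Q$ reports guesses $b$ with probability greater than $0.52$.*

*Proof* We may fix the random choices of the algorithm. Call an address *open* once one of its table sets has been activated. By Lemma 5, at most $QK$ addresses are ever opened.

Consider a *modified game*. Its report consists of the activated present table sets and of the activated sets $S_a$ at open addresses, including those opened by the current request. This report depends only on the sets at open addresses. A *collision* occurs when two open addresses hold the two members of one pair.

Condition on $b$, on the placement, and on the history up to and including the openings caused by a request $h$. Assume that there has been no collision. We claim that each pair contributes differently to the true and the modified report with probability at most $p$. Write $D:=S'\setminus S$. A difference requires $h(S')>\theta(h)$, and there are three cases.

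- *Neither member is open.* Then $S'$ is uniformly random, and (6) applies.
- *Only $S'$ is open.* Then $D$ is a uniformly random $d$-subset of $S'$. A difference requires $h(D)<h(S')/(4J)$, whereas $\mathbb Eh(D)\ge h(S')/(2J)>k/(2J)$. By (1), the probability is at most $p$.
- *Only $S$ is open.* Then $D$ is a uniformly random $d$-subset of $[K]\setminus S$. A difference requires that $S'$ is shown, so $h(D)>\theta(h)/(4J)$. Since $\mathbb Eh(D)\le2d\|h\|_1/K\le\theta(h)/(48J)$, the probability is at most $2^{-k/(4J)}\le p$.

Thus, the true and the modified game diverge before a collision with probability at most $QJNp\le0.01$.

Now consider the *ideal game*, which uses the modified reports but gives each address an independent uniformly random set of the correct size. Given $b$ and the placement, every history without a collision has the same probability in the modified and the ideal game. In the ideal game, the history is independent of $b$ and of the placement. Two given addresses belong to one pair with probability at most $1/N$. A collision therefore has probability at most $(QK)^2/(2N)=0.005$ in both games.

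The guess is correct with probability $1/2$ in the ideal game. It is thus correct with probability at most $0.505$ in the modified game, and at most $0.52$ in the true game. □

Call the present table sets and the members of size $m$ *high*. Call the absent table sets and the members of size $2m$ *low*. For a threshold $\tau>0$ and a monotone function $g$, define

$$\chi(V):=\min\bigl\{1,\max\{0,\ g(\mathbf 1_V)/\tau-1\}\bigr\},\qquad\hat S_a:=\{i:\chi(U_{a,i})>\tfrac12\}.$$

Let $\Gamma(g)$ be the average of $\sigma\,\chi(\hat S_a)$ over all addresses $a=(j,\sigma,r)$.

Our *hard task* is to output a number within $1/(2J)$ of $\Gamma(f)$. It is defined for every instance. By Chebyshev's inequality, sampling $400J^2$ addresses solves it with probability at least $0.99$. This takes $O(J^2K)=O(K^3)$ exact calls, all with $0/1$ vectors.

**Lemma 7** *Let $g$ be monotone, with $g(\mathbf 1_V)\ge2\tau$ for all high sets and $g(\mathbf 1_V)\le\tau$ for all low sets. Then $b\,\Gamma(g)>1/(2J)$.*

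*Proof* The function $\chi$ is one on high sets and zero on low sets, so $\hat S_a=S_a$ for all $a$. By monotonicity,

$$\sum_{\text{pairs}}\bigl(\chi(S')-\chi(S)\bigr)\ge0.$$

The $N$ lower members of size $m$ contribute $-N$ to this sum. The upper members of size $2m$ contribute zero. All other members have addresses, and they contribute $2N(J-1)\,b\,\Gamma(g)$ in total. Hence, $b\,\Gamma(g)\ge1/(2J-2)$. □

### 5.2 Maximization problems

**Theorem 3** *There is a constant $c>0$ with the following property. Let $K\ge2$, $Q\ge1$, $1<\beta\le2$, and*

$$1\le\alpha\le c\sqrt{\frac{(\beta-1)K}{\ln K\,\ln(QK)}}.$$

*Then some task for maximization problems is solved by a randomized algorithm with $O(K^3)$ exact calls, while no randomized algorithm solves its $\alpha$-relaxation with $Q$ calls to a $\beta$-oracle.*

*Proof* Let $J:=\lceil2\ln K/\delta\rceil$, so that $\beta^J\ge K$ and $J\ge1/\delta$. For small $c$, we have $K\ge(112\alpha)^2k$. Thus, the construction applies, and $m\ge4\alpha k$ by (5).

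Give a set $V$ of size $m+jd$ the weight $w_V:=\beta^{-j}$. Let $Y$ consist of the *base vectors* $ke_1,\dots,ke_K,\mu\mathbf 1$ and of the vectors $w_V\mathbf 1_V$ for all members and all present table sets $V$.

Given $\lambda$, the oracle requests the report for $h=\lambda/\|\lambda\|_\infty$. It returns the best among the base vectors and the vectors of the reported sets, with ties broken in a fixed way.

We verify that this is a $\beta$-oracle. The best base vector has value $\theta(h)$ for $h$, so it is at least as good as the vector of any set that is not activated. It remains to compare the two members of a pair. If $S'$ is shown, then $w_{S'}h(S')\ge w_Sh(S)/\beta$. If $S$ is shown, then

$$w_Sh(S)\ge\beta\Bigl(1-\frac1{4J}\Bigr)w_{S'}h(S')\ge w_{S'}h(S').$$

Now let the system be separated. A high set $V$ has $f(\mathbf 1_V)\ge m$. For a low set $V$, the base vectors and the sets outside its pair give value at most $k$. If $V$ is a member, its own pair gives value at most $\beta^{1-J}\cdot2m\le4m/K\le1$. Hence, $f(\mathbf 1_V)\le k$.

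The optimal value function of every $\alpha$-proxy therefore satisfies Lemma 7 with $\tau=k$. Consequently, every valid output of the $\alpha$-relaxed hard task has sign $b$. Solving this relaxation with $Q$ calls would determine $b$ from $Q$ reports with probability at least $0.99\cdot\frac23$, contradicting Lemma 6. □

### 5.3 Minimization problems

**Theorem 4** *There is a constant $c>0$ such that the conclusion of Theorem 3 holds for minimization problems whenever $K\ge2$, $Q\ge1$, $1<\beta\le2$, and*

$$1\le\alpha\le(QK)^{-9}\exp\Bigl(\frac{c\,(\beta-1)K}{\ln(QK)}\Bigr).$$

*The hard instances are finite and have positive integer entries of $O(K)$ bits.*

*Proof* Let $J:=\lfloor K/(193\cdot112^2\ln(QK))\rfloor$ and $\omega:=\delta J/4$. For small $c$, the hypothesis implies $J\ge2$, $\delta\ge1/K$, and $\alpha\le(QK)^{-9}e^{\omega/2}$. Moreover, $K\ge112^2k$. We use the weights $w_V$ from the previous proof.

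Define the linear forms and the profile

$$\ell_0(\lambda):=\|\lambda\|_1,\qquad\ell_i(\lambda):=\|\lambda\|_1+(e^{192\omega}-1)\lambda_i,\qquad h_i:=\frac{\ln(\ell_i/\ell_0)}{192\omega}\in[0,1].$$

For $|V|\le2m$, let

$$G_V:=\ell_0\,e^{\omega h(V)/m}=\ell_0^{1-|V|/(192m)}\prod_{i\in V}\ell_i^{1/(192m)},$$

$$G_*:=\ell_0\,e^{\omega\mu\|h\|_1/m}=\ell_0^{1/2}\prod_{i=1}^K\ell_i^{1/(2K)}.$$

These functions are weighted geometric means of linear forms, so they are concave and positively homogeneous. Each of them satisfies $\lambda'\cdot\nabla G(\lambda)\ge G(\lambda')$, with equality for $\lambda'=\lambda$.

If $h$ does not activate $V$, then $h(V)\le k+\mu\|h\|_1$, so $G_V\le e^{\omega/4}G_*$ by (5). Every exponent in $G_*$ is at least $1/(2K)$, and every exponent in $G_V$ is at most one. Logarithmic differentiation therefore gives, coordinatewise,

$$\nabla G_V(\lambda)\le2Ke^{\omega/4}\,\nabla G_*(\lambda).\tag{7}$$

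For a pair, we have $G_S\le G_{S'}\le e^{\delta/4}G_S\le\beta G_S$. Hence,

$$w_{S'}G_{S'}\le w_SG_S\le\beta\,w_{S'}G_{S'}.\tag{8}$$

Let $B:=4Kne^{\omega/4}/\delta$ and

$$\Phi:=BG_*+\sum_{U\text{ present}}G_U+\sum_{\text{pairs}}w_{S'}G_{S'}.$$

Given $\lambda$, the oracle requests the report for $h$ and returns the coordinatewise rounded vector

$$y(\lambda):=\Bigl\lceil\bigl(1+\tfrac\delta2\bigr)B\,\nabla G_*(\lambda)+\sum_{V\text{ reported}}w_V\nabla G_V(\lambda)\Bigr\rceil.$$

Let $Y$ be the set of all these vectors. The gradients have positive entries of size at most $e^{384\omega}$, and $\omega,\ln Q\le K$. Thus, $Y$ is as claimed in the theorem.

By (7), the term $\frac\delta2B\nabla G_*$ dominates the sum of the gradients of all present or shown sets that are not reported. With (8), this gives $\lambda'\cdot y(\lambda)\ge\Phi(\lambda')$ for all $\lambda'\ge0$. Rounding adds at most $\|\lambda\|_1\le\frac\delta2BG_*(\lambda)$ to $\lambda\cdot y(\lambda)$, so (8) also gives $\lambda\cdot y(\lambda)\le\beta\Phi(\lambda)$. Hence, $\Phi\le f\le\beta\Phi$, and we have a $\beta$-oracle. Every $\alpha$-proxy satisfies $\Phi\le f'\le2\alpha\Phi$.

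Let the system be separated, and consider $\lambda=\mathbf 1_V$. Then $\ell_i/\ell_0\ge e^{192\omega}/K$ for $i\in V$, and $h_i=0$ for $i\notin V$. If $V$ is high, then (8) gives

$$\Phi(\mathbf 1_V)\ge\tfrac12G_V(\mathbf 1_V)\ge e^\omega/K.$$

If $V$ is low, then (5) and separation show that $G_*$ and all terms of sets outside the pair of $V$ are at most $Ke^{\omega/4}$. The term of its own pair, if there is one, is at most $\beta^{-J}Ke^{2\omega}\le K$. Therefore,

$$\Phi(\mathbf 1_V)\le(B+n)Ke^{\omega/4}\le5K^3ne^{\omega/2}.$$

By (5), the bound on $\alpha$, and $K\ge112^2$, it follows that $2\alpha\Phi(\mathbf 1_V)\le e^\omega/(2K)$.

Thus, Lemma 7 applies to every $\alpha$-proxy with $\tau=e^\omega/(2K)$. We conclude as in the proof of Theorem 3. □

The hard tasks need only $O(K^3)$ exact calls, whatever the value of $Q$. Taking $Q$ polynomial in $K$ and using Theorem 2 gives the following.

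**Corollary 2** *Let $1<\beta\le2$, and consider liftings of all randomized algorithms in which the number of calls is polynomial in $K$ and in the original number of calls. For maximization, the best possible loss is $O(1+\sqrt{(\beta-1)K})$ and $\Omega(1+\sqrt{(\beta-1)K}/\log K)$. For minimization and fixed $\beta$, it is at least $2^{\Omega(K/\log K)}$. The constants in the lower bounds depend on the polynomial.*

## 6 Applications

We give three applications. In the first two, we consider minimization and assume that the instance and the given algorithm satisfy the hypotheses of Corollary 1.

**Approximation sets** A set $P\subseteq Y$ is a *$\gamma$-approximation* if it contains a $\gamma$-approximate solution for every $\lambda\ge0$. Let $\mathrm{OPT}_\gamma(Y)$ be the minimum cardinality of such a set.

Suppose that a deterministic method selects a $\gamma$-approximation from the answers of an exact oracle. Run it with Algorithm 1, and replace each selected vector by the at most $K+1$ solutions that back it. Since $f'\le\beta f$, the result is a $\beta\gamma$-approximation for $Y$. For fixed $K$ and $\mathrm{LB}>0$, applying this to a geometric grid of parameter vectors recovers the guarantee $(1+\varepsilon)\beta$ of Bazgan et al. (2022) and Helfrich et al. (2022).

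Cardinality guarantees carry over as well. Suppose that $\gamma\ge\beta$ and that the method always selects at most $r\cdot\mathrm{OPT}_\gamma$ vectors. If $P$ is a $(\gamma/\beta)$-approximation for $Y$, then $\beta P$ is a $\gamma$-approximation for the proxy of Theorem 1. Hence, the lifted method returns at most $(K+1)\,r\cdot\mathrm{OPT}_{\gamma/\beta}(Y)$ solutions.

**Online optimization** Fix a sequence of cost vectors $\lambda^1,\dots,\lambda^t$, each revealed after the corresponding decision. Suppose that a deterministic algorithm chooses convex combinations of exact oracle answers, with total cost at most $f(\sum_s\lambda^s)+R$ on every finite instance in the box of Theorem 1. With Algorithm 1, each decision is backed by a distribution over feasible solutions. Sampling from these distributions gives expected total cost at most $\beta f(\sum_s\lambda^s)+R$. Kakade et al. (2009) proved a guarantee of this form for a particular algorithm. Theorem 1 provides it for every such algorithm, with the same regret term $R$.

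**Implicit approximation sets** If $K$ is part of the input, approximation sets can be exponentially large (Nemesch et al. 2026). One might hope to describe such a set $P$ implicitly, so that its optimal value function can still be evaluated to high accuracy. This function is monotone. The following corollary determines, up to a logarithmic factor, how well any efficiently evaluable monotone function can approximate $f$.

**Corollary 3** *Consider maximization and $1<\beta\le2$. Suppose that a method associates with every $\beta$-oracle a monotone function $g$ with $f/\alpha\le g\le f$. Suppose also that it estimates any value of $g$ within a factor $1\pm\eta$, with probability at least $2/3$, using $\mathrm{poly}(K,1/\eta)$ calls. Then $\alpha=\Omega(\sqrt{(\beta-1)K}/\log K)$. Conversely, $\alpha=O(1+\sqrt{(\beta-1)K})$ is achievable with a function $g$ that is also convex and positively homogeneous.*

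*Proof* The upper bound is Proposition 1. For the lower bound, use the instances of Theorem 3. Lemma 7 requires only monotonicity, so it applies to $g$. To estimate $\Gamma(g)$ within $1/(2J)$ with probability at least $0.9$, it suffices to make $O(K^3)$ evaluations with $\eta=1/(100K)$, each amplified by taking the median of $O(\log K)$ repetitions. Choose $Q$ as a polynomial bound on the total number of calls. If $\alpha$ were in the range of Theorem 3, the sign of the estimate would reveal $b$, contradicting Lemma 6. □
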